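# When Is the Average of Relaxed Smooth Losses Relaxed Smooth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized analyses assume that each local loss is $(L_0,L_1)$-smooth, whereas centralized rates need this property for the average. Averaging is known to change the constants. We ask when any constants survive. We identify a class of losses, called outward, that is closed under sums and affine maps and on which relaxed smoothness always survives, with no convexity or heterogeneity assumption. For convex losses the class is maximal in a precise sense, and membership is decided by comparing a loss with its own mirror images. For linear models we determine the exact worst-case $L_1$ constant of the average. In general, two convex losses in the plane with a common minimizer can have an average whose curvature is bounded by no function of its gradient norm. Under strong convexity, the sharp bound has order $\|\nabla F\|^2/\ln\|\nabla F\|$. These results give a corrected form of recently claimed rates for clipped decentralized gradient descent, and show that the original convex claim fails for every choice of constants.

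## 1 Introduction

Consider $N$ agents that cooperate to solve

$$F^*=\inf_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1N\sum_{i=1}^N f^i(x).\tag{1}$$

A function is $(L_0,L_1)$-smooth if its curvature is at most $L_0+L_1\|\nabla f\|$ [2]. We call it *relaxed smooth* if this holds for some constants.

Jiang, Balu and Sarkar [1] study decentralized gradient descent (DGD) for such losses. They clip the step by the largest *local* gradient and claim the rates of centralized descent, which clips by the gradient of $F$. They also assert that $F$ is $(L_0,L_1)$-smooth, citing a rule for sums in separate variables [3, Proposition 2.4]. That rule does not apply once the variables are tied together, because gradients can then cancel while curvatures add.

Luo et al. [4] observed that $e^x$ and $e^{-x}$ admit $L_0=0$ and their average does not. However, $\cosh x$ is $(1,1)$-smooth, so a larger intercept repairs this example. This leaves a more basic question: *when is the average relaxed smooth at all, and what replaces the property when it is not?*

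**Table 1.** Closure results. RS stands for relaxed smooth.

| Ref. | Hypothesis on the RS summands | Conclusion |
|---|---|---|
| [3] | Separate variables, or one of two is smooth and Lipschitz | The sum is RS |
| [4] | Uniformly bounded gradient diversity | The sum is RS |
| Theorems 1, 2 | Outward, composed with any affine maps | The sum is RS, with a converse for convex losses |
| Theorem 3 | Convex, with an arbitrary convex partner | Necessary and sufficient condition |
| Theorem 4 | Linear models | Exact worst-case slope |
| Theorem 5 | Convex | Sharp curvature bound; RS can fail |
| Theorem 6 | Conic penalties | Always RS if and only if the cone is polyhedral |

**Contributions.** 1) We prove a sum rule under a condition that each agent can check on its own loss, and we prove converses for convex losses (Theorems 1–3). 2) For linear models, whose constants are left open in [1, Section 6], we express the optimal slope through the feature vectors (Theorem 4). 3) We determine how badly relaxed smoothness can fail for convex averages (Theorems 5 and 6), and what this means for DGD (Corollaries 1 and 2).

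**Significance.** Decentralized theory usually assumes a relation between local and global gradients. For outward losses, that relation is a theorem. The class covers logistic, Poisson and $\ell_p$ regression ($p\ge2$), phase retrieval and entropic duals of linear programs, with arbitrary data.

## 2 Related Work

**Relaxed smoothness.** The condition was introduced in [2] and extended to general moduli in [5]. Sharp analyses of clipped gradient descent appear in [3, 6]. The closest results to ours are the closure rules of [3, Proposition 2.4] and [4, Propositions 1 and 3]. The oracle complexity of sums of relaxed smooth functions is studied in [7] for convex summands and in [8] for nonconvex ones.

Another line of work bounds curvature by the function gap [9, 10]. For strongly convex averages this gives a bound of order $\|\nabla F\|^2$. Theorem 5 improves it to the sharp order.

**Decentralized optimization.** The method of [4] assumes that $\|\nabla f^i-\nabla F\|$ is uniformly bounded. Other analyses let it grow with $\|\nabla F\|$ [11, 12]. We characterize when the weaker condition is automatic. Our algorithm uses the known device of repeated gossip [13].

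**Convex analysis.** The constant in Theorem 4 is a variant of the condition number of Dikin, Stewart and Todd [14, 15], and the reduction to linearly independent subsets is their idea. The role of polyhedrality parallels Hoffman's error bound [16]. Convex functions with small gradients far from optimality are studied in [17].

## 3 Preliminaries and Problem Formulation

**Graph.** The network enters only in Section 6.

**Assumption 1.** The mixing matrix $\Pi$ is symmetric and doubly stochastic, and $\|\Pi-\frac1N\mathbf 1\mathbf 1^\top\|\le\sqrt\rho<1$.

**Smoothness.** All functions have locally Lipschitz gradients. The curvature of $f$ at $x$ is

$$H_f(x)=\limsup_{y,z\to x,\ y\ne z}\frac{\|\nabla f(y)-\nabla f(z)\|}{\|y-z\|}.$$

It equals $\|\nabla^2f(x)\|$ when $f\in C^2$, and $H_{f+g}\le H_f+H_g$. If $f$ and $g$ are convex, then $H_{f+g}(x)$ is at least any second derivative of $g$ at $x$ along a unit direction, because $\nabla f$ is monotone.

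We call $f$ *$(L_0,L_1)$-smooth* if $H_f\le L_0+L_1\|\nabla f\|$. This agrees with Assumption 2 of [1] up to a factor of two in the constants. In general statements we take $L_0,L_1>0$. We say that $f$ *has no modulus* if no nondecreasing $\omega:[0,\infty)\to[0,\infty)$ satisfies $H_f\le\omega(\|\nabla f\|)$.

The following lemma is standard [3, Lemma 2.5].

**Lemma 1.** Let $f$ be $(L_0,L_1)$-smooth. Put $\ell=L_0+L_1\|\nabla f(x)\|$, $r=\|y-x\|$ and $\psi(t)=e^t-t-1$. Then

$$\|\nabla f(y)-\nabla f(x)\|\le \ell\,\frac{e^{L_1r}-1}{L_1},\qquad f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\ell\,\frac{\psi(L_1r)}{L_1^2}.$$

For $r\le1/L_1$, the right sides are at most $2\ell r$ and $\ell r^2$.

**Diversity.** Let $G(x)=\max_i\|\nabla f^i(x)\|$. The losses have *bounded relative diversity* if, for some $\delta\ge0$ and $B\ge1$,

$$G(x)\le\delta+B\|\nabla F(x)\|\quad\text{for all }x.\tag{2}$$

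If (2) holds and each $f^i$ is $(L_0,L_1)$-smooth, then $F$ is $(L_0+L_1\delta,BL_1)$-smooth.

All proofs are in the appendix.

## 4 Outward Losses

**Definition 1.** A function $f$ is *outward* if, for every sequence $(x_k)$,

$$\|\nabla f(x_k)\|\to\infty\ \text{ and }\ \frac{\nabla f(x_k)}{\|\nabla f(x_k)\|}\to w\quad\Longrightarrow\quad\langle w,x_k\rangle\to+\infty.$$

It is *acute* if, for some $c>0$ and $\beta\ge0$,

$$\langle\nabla f(x),x\rangle\ge(c\|\nabla f(x)\|-\beta)\|x\|\quad\text{for all }x.$$

The gradient of an outward loss can blow up in a direction only when the point travels far in that same direction.

**Lemma 2.** Acute functions are outward. The following functions are acute:

- Lipschitz functions;
- convex radial functions;
- strongly convex functions with Lipschitz gradient;
- univariate $\phi$ with $\operatorname{sign}(t)\phi'(t)$ bounded below, including every convex univariate function.

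**Theorem 1** (Nonconvex, sum rule). Let $f^i(x)=\phi_i(A_ix+b_i)$, where each $\phi_i:\mathbb R^{d_i}\to\mathbb R$ is outward and $A_i,b_i$ are arbitrary. Then $F$ is outward and (2) holds. If every $\phi_i$ is relaxed smooth, so is $F$.

Thus outward relaxed smooth functions are closed under sums and affine substitutions. No rank condition, minimizer or similarity between agents is needed. The next result shows that a convex loss outside the class already conflicts with a mirror image of itself.

**Theorem 2** (Convex, reflection test). For a convex relaxed smooth $f$, the following are equivalent.

1. $f$ is outward.
2. For every reflection $S$ in an affine hyperplane, the pair $(f,f\circ S)$ has bounded relative diversity.
3. For every such $S$, and every convex relaxed smooth $g$ with $\nabla g-\nabla f$ bounded, $g+g\circ S$ is relaxed smooth.

Agents whose losses separately pass test 2 therefore satisfy (2) jointly. By statement 3, the outward losses form the largest family of convex relaxed smooth functions that is stable under sums, reflections and these bounded changes of gradient.

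If nothing is known about the partner beyond convexity and relaxed smoothness, the right condition is acuteness.

**Theorem 3** (Convex, arbitrary partner). A convex relaxed smooth $f$ is acute if and only if $f+g$ is relaxed smooth for every convex relaxed smooth $g$.

For convex functions, this is the exact form of the sufficient condition in [3, Proposition 2.4(1)]. Adding weight decay on all coordinates always preserves relaxed smoothness. Adding it on only some coordinates can destroy the property.

We next give explicit constants for linear models. For nonzero $a_1,\dots,a_N\in\mathbb R^d$, put $\Sigma=\frac1N\sum_i a_ia_i^\top$ and

$$\chi=\max\Big\{\Big\|\sum_i|w_i|\,a_ia_i^\top\Big\|\ :\ \Big\|\sum_iw_ia_i\Big\|=1,\ \ (a_i)_{w_i\ne0}\text{ linearly independent}\Big\}.$$

The maximum is over a finite union of compact sets, so it is finite and attained.

**Theorem 4** (Linear models, exact slope). Let $f^i(x)=\phi_i(\langle a_i,x\rangle)$ with $\phi_i\in C^2$. Suppose $|\phi_i''|\le M_0+M_1|\phi_i'|$ and $\operatorname{sign}(t)\phi_i'(t)\ge-\beta$ for all $t$.

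(a) $F$ is $(L_0',\chi M_1)$-smooth, where $L_0'=(M_0+M_1\beta)\|\Sigma\|+\chi M_1\beta\|\Sigma\|^{1/2}$.

(b) For all features and every $M_1>0$, there are convex $\phi_i$ with $\phi_i''=M_1|\phi_i'|$ for which no slope below $\chi M_1$ is valid, whatever the intercept.

(c) Suppose $\phi_i(t)=\phi(t)-y_it$ for one convex $\phi$, and $\sigma=\min_{\|u\|=1}\frac1N\sum_i\langle a_i,u\rangle^+>0$. Then (a) also holds with $\chi$ replaced by $\max_i\|a_i\|^2/\sigma$.

Heterogeneity, measured by $\beta$, affects only the intercept. For convex losses with a common minimizer, moving the origin there gives $\beta=0$.

For independent uniform features on the unit sphere of $\mathbb R^d$ with $d\ge2$, we have $\chi\to\infty$ as $N\to\infty$, because some two features become nearly parallel. In contrast, $\sigma$ has a positive limit. A shared link function therefore keeps the slope bounded as agents are added. This is consistent with the logistic regression experiments in [1].

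## 5 General Convex Losses

Without outwardness, the distance to a minimizer must enter the curvature bound.

**Theorem 5** (Convex, sharp curvature bound). Let each $f^i$ be convex and $(L_0,L_1)$-smooth, and let $x^*$ minimize $F$. Put $L_*=L_0+\frac{L_1}N\sum_i\|\nabla f^i(x^*)\|$. Then

$$H_F(x)\le\frac{2L_*\,\tau}{\ln(1+\tau)},\qquad\tau=\frac{L_1^2\,\|\nabla F(x)\|\,\|x-x^*\|}{L_*},\tag{3}$$

where $\tau/\ln(1+\tau)$ is read as $1$ at $\tau=0$. In particular, if $F$ is strongly convex, then $H_F=O(s^2/\ln s)$ as $s=\|\nabla F\|\to\infty$.

Conversely, there are two pairs of convex $C^2$ losses on $\mathbb R^2$, all $(2,2)$-smooth and minimized only at the origin, with the following properties.

(a) For the first pair, there are points $z_k$ with $\|\nabla F(z_k)\|\le2$ and $H_F(z_k)\to\infty$. Hence $F$ has no modulus.

(b) For the second pair, both losses are $1$-strongly convex. There are points $z_k$ with $s_k=\|\nabla F(z_k)\|\to\infty$ and $H_F(z_k)\ge s_k^2/(300\ln s_k)$.

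Part (b) shows that (3) is sharp up to a constant, including its logarithm. It also shows that strong convexity and a common minimizer together do not restore relaxed smoothness. Dimension two is minimal, by Lemma 2 and Theorem 1.

## 6 Consequences for Decentralized Gradient Descent

DGD with steps bounded away from zero generally has a bias [18]. We therefore pause the clipped step until the agents are close enough. Like the rule in [1], ours uses quantities evaluated at the network average $\bar x_k$.

**Algorithm 1** (Clipped DGD with pauses). Start all agents at the same point. At iteration $k$:

1. Set $\ell_k=L_0+L_1G(\bar x_k)$.
2. If $8\ell_k\max_i\|x_k^i-\bar x_k\|\le\|\nabla F(\bar x_k)\|$, set $\alpha_k=1/(4\ell_k)$. Otherwise set $\alpha_k=0$.
3. Update $x_{k+1}^i=\sum_j\pi_{ij}x_k^j-\alpha_k\nabla f^i(x_k^i)$.

Write $F_0=F(\bar x_0)-F^*$ and $R=\|\bar x_0-x^*\|$.

**Corollary 1** (Outward, deterministic). Let Assumption 1 hold, let $F^*>-\infty$, and let each $f^i$ be outward and $(L_0,L_1)$-smooth. Take $\delta,B$ from Theorem 1, and put $\hat L_0=L_0+L_1\delta$ and $\hat L_1=BL_1$.

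(a) Algorithm 1 reaches $\|\nabla F(\bar x_k)\|\le\epsilon$ within $24\max\{\hat L_0F_0/\epsilon^2,\ \hat L_1F_0/\epsilon\}$ nonzero steps.

(b) If the losses are convex, $x^*$ exists and $\epsilon<F_0$, it reaches $F(\bar x_k)-F^*\le\epsilon$ within $1+24\big(\hat L_0R^2/\epsilon+\hat L_1R\ln(F_0/\epsilon)\big)$ nonzero steps.

Until the target is reached, each pause lasts at most

$$\Big\lceil\frac{\ln\big(11\sqrt N(B+\delta/\epsilon')\big)}{1-\sqrt\rho}\Big\rceil$$

iterations, where $\epsilon'=\epsilon$ in (a) and $\epsilon'=\epsilon/R$ in (b).

These step counts have the form claimed in [1, Theorems 1 and 2]. Once (2) is available, the analysis is routine. The new point is that (2) is no longer an assumption. For general convex losses, the convex rate is false.

**Corollary 2** (Convex, lower bound). Give two agents the losses of Theorem 5(a), with any $\Pi$ satisfying Assumption 1. There are common starting points with $R\to\infty$, and accuracies with $\epsilon=\Theta(R)$ and $F_0=\Theta(R)$, such that the following holds. DGD with any shared steps satisfying $|\alpha_k|\le1/G(\bar x_k)$ needs at least $R^2/(128\ln^3R)$ nonzero steps to reach $F(\bar x_k)-F^*\le\epsilon$.

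This covers Algorithm 1 of [1], whose Theorem 1 would give $O(R)$ iterations here. No change of constants repairs that statement, even when the agents share a minimizer.

## 7 Examples

The entropic dual of a linear program, $\sum_j e^{\langle a_j,x\rangle-c_j}-\langle b,x\rangle$, is always relaxed smooth by Theorem 1. The matrix analogue behaves differently.

On symmetric $2\times2$ matrices with the Frobenius norm, take $f^1(X)=\operatorname{tr}e^X$ and $f^2(X)=e^{-X_{11}}$. Both are convex and $(0,1)$-smooth. For $f^1$, the gradient is $e^X$ and the Hessian form is

$$\int_0^1\operatorname{tr}\big(e^{tX}Ve^{(1-t)X}V\big)\,dt\le\|e^X\|\,\|V\|_F^2.$$

Fix $\lambda>0$, let $v=(\cos\theta,\sin\theta)$, and set

$$X=\lambda vv^\top-\lambda\,\frac{1+\cos^2\theta}{\sin^2\theta}\,(I-vv^\top).$$

Then $X_{11}=-\lambda$, so $H_F(X)\ge e^\lambda/2$. As $\theta\to0$, we have $2\nabla F(X)=e^X-e^\lambda e_1e_1^\top\to0$. Since $\lambda$ is arbitrary, $F$ has no modulus.

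For conic constraints, the distinction is exact.

**Theorem 6** (Convex, conic penalties). Let $\mathcal K\subseteq\mathbb R^m$ be a closed convex cone with nonempty interior, and let $p>2$. Then $\phi=\operatorname{dist}(\cdot,\mathcal K)^p$ is convex and relaxed smooth. If $\mathcal K$ is polyhedral, then $\frac1N\sum_i\phi(A_ix+b_i)$ is relaxed smooth for all data. Otherwise, $\phi+\phi\circ S$ has no modulus for some reflection $S$.

**Limitations.** The constants in Theorem 1 come from compactness, and the explicit constant $\chi$ can be very large. The perturbations in Theorem 2(3) cannot be omitted. Indeed, the squared distance to a nonpolyhedral cone as above is not outward, but it and all its mirror sums have Lipschitz gradients. We do not claim that the communication cost of Algorithm 1 is optimal.

## 8 Conclusion and Impact Statement

Relaxed smoothness survives averaging for outward losses. For general convex losses it can disappear entirely, and (3) is the sharp replacement. Analyses of outward losses may use (2) without assuming it. It remains open to find explicit constants for vector-valued models and a converse to Theorem 1 without convexity.

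## A Technical Appendix

Throughout, $\operatorname{sp}(t)=\ln(1+e^t)$. We use

$$0<\operatorname{sp}''(t)\le\operatorname{sp}'(t)\le\min\{1,e^t\},\qquad \operatorname{sp}(t)\le e^t,\qquad \operatorname{sp}'(0)=\tfrac12,\qquad \operatorname{sp}''(0)=\tfrac14.$$

### A.1 Proofs of Lemmas 1 and 2

For a unit vector $v$, the function $q(t)=\|\nabla f(x+tv)-\nabla f(x)\|$ is locally Lipschitz and satisfies $q'\le\ell+L_1q$ almost everywhere. Grönwall's inequality gives the first bound of Lemma 1, and integration gives the second. On $[0,1]$ we have $e^t-1\le2t$ and $\psi(t)\le t^2$.

Now let $f$ be acute, and take a sequence as in Definition 1. Continuity of $\nabla f$ forces $\|x_k\|\to\infty$. Dividing the acuteness inequality by $\|\nabla f(x_k)\|\|x_k\|$ gives $\langle w,x_k\rangle/\|x_k\|\ge c-o(1)$. So $f$ is outward.

The examples are checked as follows.

- An $M$-Lipschitz function is acute with $c=1$ and $\beta=2M$.
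- A convex radial function is acute with $c=1$ and $\beta=0$.
- In the strongly convex case, combine $\langle\nabla f(x),x\rangle\ge(\mu\|x\|-\|\nabla f(0)\|)\|x\|$ with $\|\nabla f(x)\|\le\|\nabla f(0)\|+L\|x\|$.
- If $\operatorname{sign}(t)\phi'(t)\ge-M$, then $\phi$ is acute with $c=1$ and $\beta=2M$. For convex $\phi$, take $M=|\phi'(0)|$. ∎

### A.2 Proof of Theorem 1

Let $M(x)=\max_i\|\nabla\phi_i(A_ix+b_i)\|$, and consider any sequence with $M(x_k)\to\infty$. Along a subsequence,

$$\frac{\nabla\phi_i(A_ix_k+b_i)}{M(x_k)}\to w_i,\qquad\frac{\nabla F(x_k)}{M(x_k)}\to v=\frac1N\sum_iA_i^\top w_i,$$

and some $w_i$ is nonzero. Applying outwardness to each $\phi_i$ with $w_i\ne0$ gives

$$N\langle v,x_k\rangle+\sum_i\langle w_i,b_i\rangle=\sum_{w_i\ne0}\langle w_i,A_ix_k+b_i\rangle\to+\infty.$$

Hence $\langle v,x_k\rangle\to+\infty$, and in particular $v\ne0$.

If $M/(1+\|\nabla F\|)$ were unbounded, some sequence would have $M(x_k)\to\infty$ and $v=0$. Therefore $M\le C(1+\|\nabla F\|)$ for some $C$. With $a=\max_i\|A_i\|$, we have $G\le aM$, which proves (2). If all $\phi_i$ are $(L_0,L_1)$-smooth, then $H_F\le a^2(L_0+L_1M)$, so $F$ is relaxed smooth.

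Finally, suppose $\|\nabla F(x_k)\|\to\infty$ with limiting direction $w$. Then $M(x_k)\to\infty$. Every subsequence has a further subsequence as above, on which $v$ is a positive multiple of $w$. Thus $\langle w,x_k\rangle\to+\infty$, and $F$ is outward. ∎

### A.3 Proof of Theorem 2

A bounded change of gradient preserves outwardness. So statement 1 implies statements 2 and 3 by Theorem 1. Suppose now that $f$ is not outward. We show that both statements fail.

**Step 1: moving the witnesses to one hyperplane.** Take a violating sequence with limiting direction $w$, and use coordinates $(u,y)\in w^\perp\times\mathbb R$. After passing to a subsequence, there is a number $c$ such that

$$y_k<c,\qquad\nabla f(u_k,y_k)=(p_k,q_k),\qquad q_k\to+\infty,\qquad\|p_k\|=o(q_k).$$

By convexity, $h_k(u)=f(u,c)-\langle p_k,u\rangle$ is bounded below. For $\eta>0$, let $u_k'$ minimize $h_k(u)+\frac\eta2\|u-u_k\|^2$, and put $z_k=(u_k',c)$. Then

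$$\nabla_uf(z_k)=p_k-\eta(u_k'-u_k),\qquad\eta\|u_k'-u_k\|^2\le2\big(h_k(u_k)-\inf h_k\big).$$

For each $k$ we can therefore choose $\eta$ so small that $\|\nabla_uf(z_k)\|\le\|p_k\|+1$. Monotonicity of $\nabla f$ gives

$$(\partial_yf(z_k)-q_k)(c-y_k)\ge\eta\|u_k'-u_k\|^2\ge0.$$

Hence $m_k=\|\nabla f(z_k)\|\ge q_k\to\infty$, while $\nabla_uf(z_k)=o(m_k)$.

Let $S$ be the reflection in $\{y=c\}$. The average of $f$ and $f\circ S$ has gradient $(\nabla_uf(z_k),0)$ at $z_k$. So statement 2 fails.

**Step 2: adding curvature.** Let $f$ be $(L_0,L_1)$-smooth and put $r=1/(4L_1)$. Since $\|z_k\|\to\infty$, we may assume that the $z_k$ are pairwise at least $2r$ apart and that $m_k>0$. With $\varepsilon_k=2^{-k}/m_k$, define

$$h(x)=\sum_{k\ge1}2^{-k}\Big(\sqrt{\|x-z_k\|^2+\varepsilon_k^2}-\sqrt{\|z_k\|^2+\varepsilon_k^2}\Big).$$

The $k$th term is convex and $2^{-k}$-Lipschitz. Its Hessian has norm at most $\min\{m_k,2^{-k}/\|x-z_k\|\}$ and equals $m_kI$ at $z_k$. So $h$ is convex, $C^2$ and $1$-Lipschitz.

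Any $x$ satisfies $\|x-z_k\|<r$ for at most one $k$. For that $k$, Lemma 1 gives $m_k\le2\|\nabla f(x)\|+L_0/L_1$. Consequently

$$H_h\le1/r+L_0/L_1+2\|\nabla f\|,$$

and $g=f+h$ is convex and relaxed smooth. At $z_k$, the function $g+g\circ S$ has curvature at least $m_k$ and gradient $o(m_k)$. So statement 3 fails. ∎

### A.4 Proof of Theorem 3

Let $f$ be acute and let $g$ be convex and relaxed smooth. Since $\langle\nabla g(x),x\rangle\ge-\|\nabla g(0)\|\|x\|$, we have

$$\|\nabla(f+g)(x)\|\ge c\|\nabla f(x)\|-\beta-\|\nabla g(0)\|.$$

Thus $\|\nabla f\|$, and then also $\|\nabla g\|$, is bounded by an affine function of $\|\nabla(f+g)\|$. So $f+g$ is relaxed smooth.

Conversely, suppose $f$ is not acute. Subtracting an affine function affects neither property in the theorem, so assume $f\ge f(0)=0$. Acuteness fails for $c=1/k$ and $\beta=1$ at some point $x_k$. Write $\nabla f(x_k)=m_kw_k$ with $\|w_k\|=1$. Then

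$$m_k\to\infty,\qquad\|x_k\|\to\infty,\qquad0\le\theta_k:=\langle w_k,x_k\rangle=o(\|x_k\|).$$

For $r>0$, convexity and Lemma 1 give

$$m_k(r-\theta_k)\le f(rw_k)\le L_0e^{L_1r}/L_1^2.$$

Taking $r=(\ln m_k)/L_1$ shows that $\ln m_k=o(\|x_k\|)$. Set

$$a_k=-w_k+(\theta_k+3\ln m_k)\,\frac{x_k}{\|x_k\|^2}.$$

Then $\langle a_k,x_k\rangle=3\ln m_k$ and $a_k+w_k\to0$. Pass to a subsequence and reindex so that, for some unit vector $a$,

$$\|a_k-a\|\le\tfrac12,\qquad m_k\ge2^k,\qquad m_k\ge k\sum_{j<k}m_j,\qquad \ln m_k\ge2\|x_j\|\ \ (j<k).$$

Define

$$g(x)=\sum_{k\ge1}2m_k\operatorname{sp}\big(\langle a_k,x\rangle-3\ln m_k\big).$$

The series and its first two derivatives converge locally uniformly, and $g$ is convex. Since $\|a_k\|\le\frac32$ and $\langle a_k,a\rangle\ge\frac12$, we have $\|\nabla^2g\|\le\frac92\langle\nabla g,a\rangle$. So $g$ is relaxed smooth.

At $x_k$, the $k$th term has gradient $m_ka_k$ and Hessian $\frac12m_ka_ka_k^\top$. The earlier terms contribute at most $3m_k/k$ to the gradient norm, and the later terms at most $\sum_{j>k}3/m_j\le3$. Hence $\nabla(f+g)(x_k)=o(m_k)$, while $H_{f+g}(x_k)\ge m_k/8$. ∎

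### A.5 Proof of Theorem 4

**(a)** Fix $x$ and let $t_i=\langle a_i,x\rangle$. Put $v_i=\phi_i'(t_i)$ if $t_i\phi_i'(t_i)>0$, and $v_i=0$ otherwise. Then $|\phi_i'(t_i)-v_i|\le\beta$, where the case $t_i=0$ follows by continuity. With $g=\sum_iv_ia_i$, we obtain

$$\|\nabla^2F(x)\|\le(M_0+M_1\beta)\|\Sigma\|+\frac{M_1}N\Big\|\sum_i|v_i|a_ia_i^\top\Big\|,\qquad\frac{\|g\|}N\le\|\nabla F(x)\|+\beta\|\Sigma\|^{1/2}.\tag{4}$$

The vector $v$ lies in the polyhedron

$$P=\Big\{w:\ \sum_iw_ia_i=g,\quad w_it_i\ge0\text{ for all }i,\quad w_i=0\text{ if }t_i=0\Big\}.$$

This polyhedron is bounded, because $\sum_i|w_i||t_i|=\langle g,x\rangle$ on it. At a vertex, the vectors $(a_i)_{w_i\ne0}$ are linearly independent, since a dependence would allow a small move in both directions.

The convex function $w\mapsto\|\sum_i|w_i|a_ia_i^\top\|$ attains its maximum over $P$ at a vertex. It is therefore at most $\chi\|g\|$ on $P$. Substituting in (4) proves (a).

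**(b)** Let $w$ attain $\chi$, and set $\phi_i(t)=|w_i|e^{M_1\operatorname{sign}(w_i)t}/M_1$. By independence, some $u$ satisfies $\langle a_i,u\rangle=\operatorname{sign}(w_i)$ whenever $w_i\ne0$. Then

$$\|\nabla F(su)\|=e^{M_1s}/N,\qquad\|\nabla^2F(su)\|=\chi M_1e^{M_1s}/N.$$

Letting $s\to\infty$ excludes every smaller slope.

**(c)** Use $v_i=\phi'(t_i)-\phi'(0)$ instead. The bounds (4) still hold, because $|\phi_i'(0)|\le\beta$. If $x=0$, then $v=0$. Otherwise put $s_i=t_i/\|x\|$.

The number $v_i$ is a nondecreasing function of $s_i$ that vanishes at zero. Apply Chebyshev's sum inequality separately to the positive and negative parts:

$$\|g\|\ge\sum_iv_is_i=\sum_iv_i^+s_i^++\sum_iv_i^-s_i^-\ge\sigma\sum_i|v_i|.$$

So $\|\sum_i|v_i|a_ia_i^\top\|\le\max_i\|a_i\|^2\|g\|/\sigma$, and (4) completes the proof. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Define

$$h_i(z)=f^i(z)-f^i(x^*)-\langle\nabla f^i(x^*),z-x^*\rangle\ge0.$$

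Write $\nabla h_i(x)=q_ie_i$ with $q_i\ge0$ and $\|e_i\|=1$. For $r>0$, convexity and Lemma 1 give

$$rq_i-\langle\nabla h_i(x),x-x^*\rangle\le h_i(x^*+re_i)\le\big(L_0+L_1\|\nabla f^i(x^*)\|\big)\frac{\psi(L_1r)}{L_1^2}.$$

Average over $i$, using $\nabla F(x^*)=0$. With $q=\frac1N\sum_iq_i$ and $t=L_1r$, this yields

$$\frac{L_1q}{L_*}\le\frac{\tau+\psi(t)}t.$$

At $t=\ln(1+\tau)$, the right side equals $2\tau/\ln(1+\tau)-1$. If $\tau=0$, let $t\to0$ instead. Since $H_F(x)\le L_*+L_1q$, we obtain (3).

If $F$ is $\mu$-strongly convex, use $\|x-x^*\|\le\|\nabla F(x)\|/\mu$ and the monotonicity of $\tau/\ln(1+\tau)$.

**Construction.** For distinct-valued $\eta_k\in(0,1]$ chosen below, let

$$\Phi(u,v)=\sum_{k\ge1}4^k\operatorname{sp}(\eta_ku+v-4k).$$

The series converges locally uniformly with its first two derivatives. The function $\Phi$ is strictly convex, because the vectors $(\eta_k,1)$ span the plane. Moreover,

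$$\|\nabla^2\Phi\|\le2\,\partial_v\Phi,\qquad\|\nabla\Phi(0)\|\le\sqrt2\sum_{k\ge1}(4e^{-4})^k<\tfrac12.$$

Set $f^1(z)=\Phi(z)-\langle\nabla\Phi(0),z\rangle$ and $f^2(u,v)=f^1(u,-v)$. Both are $(1,2)$-smooth and minimized only at the origin.

Let $u_k=4k/\eta_k$ and $z_k=(u_k,0)$. The average $F$ is even in $v$, and the argument of the $k$th term vanishes at $z_k$. Therefore

$$\partial_vF(z_k)=0,\qquad0\le\partial_uF(z_k)\le\partial_u\Phi(z_k),\qquad\partial_v^2F(z_k)\ge4^{k-1}.\tag{5}$$

**(a)** Take $\eta_k=4^{-k}k^{-2}$. Then $0\le\partial_u\Phi\le\sum_kk^{-2}<2$ everywhere, and (5) gives the claim.

**(b)** Take $\eta_k=\sqrt k\,2^{-k}$, so that $u_k=4\sqrt k\,2^k$. For $j>k$ we have $u_k\le u_j/2$, and hence $\eta_ju_k-4j\le-2j$. It follows that

$$\partial_u\Phi(z_k)\le\sum_{j\le k}\sqrt j\,2^j+\sum_{j>k}(4e^{-2})^j\le3\sqrt k\,2^k.$$

Now add $\frac12\|z\|^2$ to both losses. This does not decrease their gradient norms, since $\langle\nabla f^i(z),z\rangle\ge0$. The new losses are therefore $(2,2)$-smooth and $1$-strongly convex.

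By (5), their average satisfies $4\sqrt k\,2^k\le s_k\le7\sqrt k\,2^k$. Hence

$$\frac{s_k^2}{\ln s_k}\le\frac{49\cdot4^k}{\ln2}\le300\cdot4^{k-1}\le300\,H_F(z_k).\qquad∎$$

### A.7 Proof of Corollary 1

Consider a nonzero step, and drop the index $k$. Write

$$s=\|\nabla F(\bar x)\|,\qquad e=\max_i\|x^i-\bar x\|,\qquad g=\frac1N\sum_i\nabla f^i(x^i).$$

Then $s\le G$ and $e\le s/(8\ell)\le1/L_1$. By Lemma 1, $\|\nabla f^i(x^i)-\nabla f^i(\bar x)\|\le s/4$. So $\langle g,\nabla F(\bar x)\rangle\ge3s^2/4$ and $\|g\|\le5s/4$.

**Descent.** The average moves to $\bar x_+=\bar x-g/(4\ell)$, a distance of at most $5s/(16\ell)\le1/L_1$. Averaging Lemma 1 over the agents and using (2) gives

$$F(\bar x)-F(\bar x_+)\ge\Big(\frac3{16}-\frac{25}{256}\Big)\frac{s^2}\ell\ge\frac1{24}\min\Big\{\frac{s^2}{\hat L_0},\frac s{\hat L_1}\Big\}.\tag{6}$$

Zero steps leave the average unchanged, so (a) follows.

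**Convex case.** Let $\Delta=F(\bar x)-F^*$. Lemma 1 at the point $\bar x-\nabla F(\bar x)/(2\ell)$ shows that $\Delta\ge s^2/(4\ell)$. Convexity at $x^i$ and at $\bar x$ gives

$$\langle\nabla f^i(x^i),\bar x-x^*\rangle\ge f^i(\bar x)-f^i(x^*)-\langle\nabla f^i(x^i)-\nabla f^i(\bar x),x^i-\bar x\rangle.$$

Thus

$$\langle g,\bar x-x^*\rangle\ge\Delta-2\ell e^2\ge\frac{7s^2}{32\ell}\ge\frac{\|g\|^2}{8\ell},$$

which implies $\|\bar x_+-x^*\|\le\|\bar x-x^*\|$. Hence $s\ge\Delta/R$ throughout.

By (6), each nonzero step either raises $1/\Delta$ by at least $1/(24\hat L_0R^2)$ or lowers $\ln\Delta$ by at least $1/(24\hat L_1R)$. Counting the steps that end with $\Delta>\epsilon$ proves (b).

**Pauses.** After a nonzero step, the Frobenius norm of the disagreement is at most

$$\sqrt N\Big(e+\frac{5G}{16\ell}\Big)\le\frac{\sqrt N\,G}{2\ell}.$$

Lemma 1 gives $G_+\ge G-5s/8\ge3G/8$. The function $t\mapsto t/(L_0+L_1t)$ is increasing, concave and zero at zero, so $G/\ell\le\frac83G_+/\ell_+$.

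Each zero step multiplies the disagreement by at most $\sqrt\rho$. The test therefore passes after $n$ zero steps once $11\sqrt N\,G_+\rho^{n/2}\le s_+$. Before the target is reached, $s_+\ge\epsilon'$, so $G_+/s_+\le B+\delta/\epsilon'$. This gives the stated bound. ∎

### A.8 Proof of Corollary 2

Use the construction for Theorem 5(a), where $u_n=n^34^{n+1}$. Start both agents at $(2u_n,0)$, so that $R=2u_n$, and put $\epsilon=F(u_n,0)-F^*$. The function $F(\cdot,0)$ is strictly convex, $2$-Lipschitz and minimized at zero. Hence $\epsilon$ and $F_0$ are both $\Theta(R)$.

The matrix $\Pi$ commutes with swapping the two agents. Their iterates therefore remain mirror images, and the average has the form $(u,0)$. Reaching accuracy $\epsilon$ requires $u\le u_n$.

While $u\ge u_n$,

$$G(u,0)\ge\partial_v\Phi(u,0)-\tfrac12\ge\tfrac12(4^n-1)\ge4^{n-1}.$$

Also $|\partial_uf^i|\le2$ everywhere. Each nonzero step thus changes $u$ by at most $2\cdot4^{1-n}$, and zero steps do not change it. At least $u_n4^{n-1}/2=R^2/(128n^3)$ nonzero steps are needed. Finally, $n\le\ln R$. ∎

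### A.9 Proof of Theorem 6

The function $\phi$ is convex because the distance to a convex set is convex. Let $P$ be the projection onto $\mathcal K$, and put $t=\|x-Px\|$. Then $\nabla\phi(x)=pt^{p-2}(x-Px)$. Since $I-P$ is $1$-Lipschitz,

$$H_\phi\le p(p-1)t^{p-2}\le p(p-1)+(p-1)\|\nabla\phi\|.$$

Let $\mathcal K^\circ$ be the polar cone. The normal cone of $\mathcal K$ at $z$ is $\mathcal K^\circ\cap z^\perp$.

**Polyhedral case.** Take a sequence as in Definition 1 and write $x_k=z_k+t_kw_k$, where $z_k=Px_k$, $t_k\to\infty$, and $w_k\to w$ are unit normals at $z_k$. There are finitely many normal cones, and each is closed. So $w$ is normal at $z_k$ for all large $k$. Then $\langle w,x_k\rangle=t_k\langle w,w_k\rangle\to\infty$. Thus $\phi$ is outward, and Theorem 1 applies.

**Nonpolyhedral case.** We claim that there are unit vectors $w_k\to w$ in $\mathcal K^\circ$ and points $z_k\in\mathcal K$ with

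$$\langle w_k,z_k\rangle=0>\langle w,z_k\rangle.$$

Suppose not. Then each unit $w\in\mathcal K^\circ$ has a neighborhood in which every unit $w'\in\mathcal K^\circ$ satisfies $\mathcal K\cap(w')^\perp\subseteq w^\perp$. By compactness, finitely many such neighborhoods, with centers $w^1,\dots,w^n$, cover the unit vectors of $\mathcal K^\circ$. Every boundary point of $\mathcal K$ has a unit normal, so it lies in some $(w^j)^\perp$.

Suppose a point outside $\mathcal K$ satisfied all the inequalities $\langle w^j,\cdot\rangle\le0$. The segment joining it to an interior point of $\mathcal K$ would cross the boundary at a point where all these inequalities are strict, which is impossible. So the inequalities define $\mathcal K$, contradicting nonpolyhedrality. This proves the claim.

Fix $t>0$. For large $k$, rescale $z_k$ by a positive factor so that $x_k=z_k+tw_k$ lies in $w^\perp$. Then $Px_k=z_k$. Let $S$ be the reflection in $w^\perp$. We have

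$$\nabla(\phi+\phi\circ S)(x_k)=2pt^{p-1}\big(w_k-\langle w,w_k\rangle w\big)\to0.$$

On the other hand, $\phi(x_k+sw_k)=(t+s)^p$ for $s>-t$, so $H_{\phi+\phi\circ S}(x_k)\ge p(p-1)t^{p-2}$. Since $t$ is arbitrary and $p>2$, there is no modulus. ∎
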